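\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short convergence proof for two algorithms\\ for systems of inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\'iaz Mill\'an proposed two forward-backward algorithms, one parallel and one cyclic, for finding a common zero of finitely many sums of two monotone operators. He proved that they converge without any Lipschitz assumption. We give one short proof for both algorithms. It rests on a local estimate: near a point that does not solve a given component, the halfspaces produced for that component stay at least a fixed distance from the current iterate. This estimate shows that the line search ends and that the stopping criteria are correct, and convergence follows from it by induction. The proof also allows the components to be used in any order, provided that each is used infinitely often.
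\end{abstract}

\section{Introduction}

Let $\II:=\{1,\dots,m\}$. For each $i\in\II$, let $A_i$ be a continuous point-to-point monotone operator and $B_i$ a point-to-set maximal monotone operator in $\RR^n$. We consider the problem
\begin{equation}\label{problem}
\text{find}\quad x\in S_*:=\bigcap_{i\in\II}S_*^i,
\qquad\text{where}\quad S_*^i:=\{x\in\RR^n: 0\in A_i(x)+B_i(x)\}.
\end{equation}
When the $B_i$ are normal cone operators, this is a system of variational inequalities in the sense of Konnov \cite{konnov}.

For $m=1$, Tseng \cite{tseng} dispensed with Lipschitz continuity by means of a line search that evaluates a resolvent at every trial; see \cite{atenas} for recent developments. Bello Cruz and D\'iaz Mill\'an \cite{bd} search instead along the segment from the iterate to its forward-backward image, and then project onto a separating halfspace. D\'iaz Mill\'an \cite{dm15,dm} extended this method to \eqref{problem}. The main results of \cite{dm}, Theorems 4.8 and 4.11, state that a parallel version and a cyclic version converge to a solution.

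The analysis in \cite{dm}, like that in \cite{dm15}, first shows by contradiction that the search ends. It then takes a subsequence along which the iterates, the accepted points, the selections from $B_i$ and both step sizes converge. Two cases are treated, according to whether the Armijo steps tend to zero. Both use the joint continuity of the forward-backward map in the point and the step size, and one repeats the termination argument in the limit. The cyclic algorithm needs a second proof, with $m$ interlaced subsequences.

We replace these arguments by one estimate, Lemma \ref{depth}, and one induction, Theorem \ref{main}. The simplification comes from applying the monotonicity of $B_i$ at the trial point itself, before any limit is taken. This eliminates the selection from the Armijo test, so that acceptance follows from the continuity of $A_i$ at a single point. We extract one cluster point of the iterates and no other limit. The case distinction, the continuity of the forward-backward map and the periodicity of the order are not needed.

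The ingredients have precedents. Proving locally uniform progress near every non-solution is a classical strategy; see Polak \cite{polak}. Johnstone and Eckstein \cite{je}, in their analysis of projective splitting, use uniform continuity to bound a backtracking step from below while a residual stays away from zero. The middle part of Lemma \ref{depth} is a pointwise form of that idea. The final induction adapts an argument known for projections and paracontractions applied in unrestricted order \cite{ac,ekn}; see also \cite{bb,crz}. No result of these works is used below.

Section \ref{prelim} recalls three basic facts, Section \ref{algs} states the algorithms, and Section \ref{conv} contains the proof.

\section{Preliminaries}\label{prelim}

We write $\BB[z,r]$ for the closed ball with center $z$ and radius $r$, and $\dom T$ and $\Gr T$ for the domain and graph of an operator $T$. Monotonicity of $T$ means that $\la u-v,x-y\ra\ge0$ for all $(x,u),(y,v)\in\Gr T$. Maximality means that no pair can be added to $\Gr T$ without destroying this property. For a nonempty closed convex set $C$, we denote the projection onto $C$ by $P_C$ and put $\dist(x,C):=\|x-P_C(x)\|$.

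\begin{proposition}\label{facts}
Let $C\subseteq\RR^n$ be nonempty, closed and convex, and let $T$ be maximal monotone.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|P_C(x)-y\|^2\le\|x-y\|^2-\dist(x,C)^2$ for all $x\in\RR^n$ and $y\in C$.
\item $\Gr T$ is closed.
\item For $\beta>0$, the operator $(I+\beta T)^{-1}$ is single-valued and defined on all of $\RR^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) is a rearrangement of the characterization $\la x-P_C(x),y-P_C(x)\ra\le0$ of the projection. For (ii), maximality makes $\Gr T$ the intersection of the closed sets $\{(x,u):\la u-v,x-y\ra\ge0\}$ over $(y,v)\in\Gr T$. Item (iii), which serves only to define the algorithms, is Minty's theorem \cite{minty}.
\end{proof}

\section{The Algorithms}\label{algs}

We assume the following for every $i\in\II$.
\begin{enumerate}[leftmargin=0.5in,label=\textbf{(H\arabic*)}]
\item\label{h1} $B_i$ is maximal monotone, $A_i$ is point-to-point, monotone and continuous on $\dom A_i$, and $\dom B_i\subseteq\dom A_i$.
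\item\label{h2} $X$ is a closed convex subset of $\dom B_i$, and $X\cap S_*\ne\emptyset$.
\item\label{h3} $R>0$ is such that $B_i(x)\cap\BB[0,R]\ne\emptyset$ for all $x\in X$.
\end{enumerate}
All three conditions hold in the setting of \cite{dm}. That paper also takes $X$ bounded and $A_i$ maximal, which we do not require.

Fix $\theta,\delta\in(0,1)$ and a sequence $(\beta_k)_{k\in\NN}$ in $[\check\beta,\hat\beta]$, where $0<\check\beta\le\hat\beta<\infty$. Both algorithms call the following procedure.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Inner Loop.} The input is $i\in\II$, $x\in X$ and $\beta\in[\check\beta,\hat\beta]$.

\smallskip
\textbf{Step 1.} Compute $d:=x-(I+\beta B_i)^{-1}(x-\beta A_i(x))$. If $d=0$, return $H:=\RR^n$.

\smallskip
\textbf{Step 2.} For $j=0,1,2,\dots$, put $y_j:=x-\theta^jd$ and take any $u_j\in B_i(y_j)\cap\BB[0,R]$, until
\begin{equation}\label{test}
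\la A_i(y_j)+u_j,d\ra\ge\frac{\delta}{\beta}\|d\|^2.
\end{equation}

\textbf{Step 3.} For this $j$, return $H:=\{y\in\RR^n:\la A_i(y_j)+u_j,y-y_j\ra\le0\}$.
\end{minipage}}
\end{center}

As in \cite{dm}, the procedure presupposes that the vectors $u_j$ it asks for exist; see Remark \ref{selection}. Our results hold however these vectors are chosen.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{General Scheme.} Take $x^0\in X$ and nonempty sets $\II_k\subseteq\II$, $k\in\NN$, such that each $i\in\II$ belongs to $\II_k$ for infinitely many $k$.

\smallskip
\textbf{Iteration $k$.} For each $i\in\II_k$, let $H_{k,i}$ be the output of the Inner Loop for $(i,x^k,\beta_k)$. Set
\[
H_k:=\bigcap_{i\in\II_k}H_{k,i},\qquad x^{k+1}:=P_X\big(P_{H_k}(x^k)\big).
\]
\end{minipage}}
\end{center}

The two algorithms of \cite{dm} are instances of this scheme, with stopping criteria added.

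\medskip
\noindent\textbf{Algorithm 1} takes $\II_k=\II$. It stops when $x^{k+1}=x^k$, and in particular when $d=0$ for every component.

\medskip
\noindent\textbf{Algorithm 2} takes $\II_k=\{\rho(k)\}$, where $\rho:\NN\to\II$ is periodic and surjective. It stops when a run of consecutive iterations with $d=0$, during which the iterate does not move, has used every index.

\begin{remark}\label{selection}
The trial points $y_j$ may leave $X$, so the constant $R$ that \cite{dm} takes from \ref{h3} may be too small for Step 2 to be executed. For example, let $m=n=1$, $A_1(x)=5x$, $B_1(x)=\{x\}$, $X=[-1,1]$ and $R=\beta=1$. At $x=1$ we get $y_0=-2$, and no $u_0$ exists. This affects whether a sequence is generated, not whether a generated sequence converges.

For normal cone operators, $u_j=0$ is always available. A large enough $R$ also suffices if $X$ is bounded and each $B_i$ has a convex domain and a bounded selection on every bounded subset of it. Indeed, by \eqref{dbound} below, all trial points then lie in a fixed bounded subset of $\dom B_i$.
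\end{remark}

\section{Convergence Analysis}\label{conv}

\subsection{Analysis of the Inner Loop}

In this subsection we fix $i$ and write $A,B$ for $A_i,B_i$. Every output $H$ satisfies
\begin{equation}\label{contains}
S_*^i\subseteq H,
\end{equation}
because the monotonicity of $A+B$ gives $\la A(y_j)+u_j,y_j-s\ra\ge0$ for each of its zeros $s$.

The definition of $d$ says that
\begin{equation}\label{graph}
\big(x-d,\ d/\beta-A(x)\big)\in\Gr B.
\end{equation}
Apply the monotonicity of $B$ to this pair and a pair $(x-td,u)\in\Gr B$, and divide by $1-t$. This gives
\begin{equation}\label{key}
\la A(x)+u,d\ra\ge\frac{\|d\|^2}{\beta}
\qquad\text{whenever } 0\le t<1 \text{ and } u\in B(x-td).
\end{equation}
The case $t=0$, with $u$ given by \ref{h3}, shows that
\begin{equation}\label{dbound}
\|d\|\le\hat\beta\,(\|A(x)\|+R).
\end{equation}

The next lemma is the local estimate on which the rest of the analysis depends.

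\begin{lemma}\label{depth}
Let $z\in X\setminus S_*^i$. There is $c>0$ such that, for all $x\in X\cap\BB[z,c]$, all $\beta\in[\check\beta,\hat\beta]$ and all choices of the $u_j$, the Inner Loop ends and its output satisfies $\dist(x,H)\ge c$.
\end{lemma}

\begin{proof}
If $x\to z$ and $d\to0$ along some sequence of inputs, the pairs \eqref{graph} would tend to $(z,-A(z))$, which lies outside the closed set $\Gr B$. Hence there is $\eps>0$ such that $\|d\|>\eps$ for all $x\in X\cap\BB[z,\eps]$ and all $\beta\in[\check\beta,\hat\beta]$. Since $A$ is continuous at $z$, there is $r\in(0,\eps]$ such that
\begin{equation}\label{osc}
\|A(x)-A(y)\|\le(1-\delta)\eps/\hat\beta
\qquad\text{for all } x,y\in\dom A\cap\BB[z,2r].
\end{equation}

Let $x\in X\cap\BB[z,r]$. Any trial with $\theta^j\|d\|\le r$ is accepted. Indeed, in that case $\theta^j<1$ and $y_j\in\BB[z,2r]$, so \eqref{key} and \eqref{osc} give
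\[
\la A(y_j)+u_j,d\ra
\ge\frac{\|d\|^2}{\beta}-\frac{(1-\delta)\eps}{\hat\beta}\|d\|
\ge\frac{\delta}{\beta}\|d\|^2.
\]
The lengths $\theta^j\|d\|$ start above $r$ and shrink by the factor $\theta$. The loop therefore ends, at an index $j$ with $\theta^j\|d\|>\theta r$. For this index put $w:=A(y_j)+u_j$. By \eqref{test}, $\la w,d\ra>0$ and
\[
\dist(x,H)=\frac{\theta^j\la w,d\ra}{\|w\|}
\ge\frac{\delta\,\theta^j\|d\|^2}{\beta\,\|w\|}
\ge\frac{\delta\theta r\eps}{\hat\beta\,\|w\|}.
\]

It remains to bound $\|w\|$. By \eqref{dbound} and \eqref{osc}, $\|y_j-z\|\le L:=r+\eps+\hat\beta(\|A(z)\|+R)$. Thus $(y_j,u_j)$ lies in the fixed compact set $\Gr B\cap(\BB[z,L]\times\BB[0,R])$. On this set the continuous function $(y,u)\mapsto\|A(y)+u\|$ is bounded by some $M>0$. Take $c:=\min\{r,\ \delta\theta r\eps/(\hat\beta M)\}$.
\end{proof}

\subsection{Convergence Analysis of Algorithms 1 and 2}

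We first check that the iteration is well defined, and record its Fej\'er inequality.

\begin{proposition}\label{basic}
In the General Scheme:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every call of the Inner Loop ends, and $H_k\ne\emptyset$;
\item if $y\in X$ and $y\in S_*^i$ for all $i\in\II_k$, then
\begin{equation}\label{fejer}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\dist(x^k,H_k)^2;
\end{equation}
\item if $x^{k+1}=x^k$, then $x^k\in S_*^i$ for all $i\in\II_k$. In particular, Algorithms 1 and 2 can stop only at a point of $S_*\cap X$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $x^k\in S_*^i$, then \eqref{key} with $t=0$ and $u=-A_i(x^k)$ gives $d=0$. Otherwise apply Lemma \ref{depth} with $z=x^k$. By \eqref{contains}, $H_k$ contains $S_*$.

(ii) By \eqref{contains}, $y\in X\cap H_k$. Apply Proposition \ref{facts}(i) to $P_X$ and then to $P_{H_k}$.

(iii) Taking $y\in S_*\cap X$ in \eqref{fejer} gives $x^k\in H_k$. By Lemma \ref{depth} with $z=x^k$, this is impossible if $x^k\notin S_*^i$ for some $i\in\II_k$.
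\end{proof}

We can now prove the main result, which contains Theorems 4.8 and 4.11 of \cite{dm}.

\begin{theorem}\label{main}
Under \ref{h1}--\ref{h3}, every infinite sequence $(x^k)_{k\in\NN}$ generated by the General Scheme, and in particular by Algorithm 1 or Algorithm 2, converges to a point of $S_*\cap X$.
\end{theorem}

\begin{proof}
By \eqref{fejer} with $y\in S_*\cap X$, the sequence is bounded and $\sum_k\dist(x^k,H_k)^2<\infty$. Let $z\in X$ be a cluster point. Let $c$ be the smallest of the constants given by Lemma \ref{depth} for the indices $i$ with $z\notin S_*^i$, or $c=1$ if there is no such index. Choose $N$ such that
\[
\|x^N-z\|\le c
\qquad\text{and}\qquad
\dist(x^k,H_k)<c\quad\text{for all }k\ge N.
\]

Suppose that $k\ge N$ and $\|x^k-z\|\le c$. For each $i\in\II_k$ we have $\dist(x^k,H_{k,i})\le\dist(x^k,H_k)<c$. Lemma \ref{depth}, followed by \eqref{fejer} with $y=z$, therefore gives
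\begin{equation}\label{trap}
z\in S_*^i\ \text{ for all } i\in\II_k,
\qquad\text{and}\qquad
\|x^{k+1}-z\|\le\|x^k-z\|\le c.
\end{equation}
By induction, \eqref{trap} holds for every $k\ge N$. Each index occurs in some $\II_k$ with $k\ge N$, so $z\in S_*$. Finally, $(\|x^k-z\|)_{k\ge N}$ is nonincreasing and has $0$ as a cluster point, so $x^k\to z$.
\end{proof}

\section{Conclusions}

Both convergence theorems of \cite{dm} follow from one local lower bound on the distance from the iterate to its separating halfspace. The same bound gives the finiteness of the line search and the correctness of the stopping criteria. The proof uses only the definition of the resolvent, monotonicity, the closedness of $\Gr B_i$, the continuity of $A_i$ and compactness in $\RR^n$. It also covers unbounded sets $X$ satisfying \ref{h3}, blocks of components of varying size, and arbitrarily long gaps between uses of a component.

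\end{document}
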